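# ZIGZAGGING AND CONVERGENCE OF ALTERNATING PROJECTIONS WITH GEOMETRIC CUTS ON BOTH SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Białoń's decomposition method seeks a common point of two closed convex sets by alternating projections narrowed by geometric cuts. It cuts only one of the sets and compensates with anti-zigzagging cuts. We determine the worst-case cost of this choice. Suppose that one set contains a ball of radius $r$ whose center lies in the other set, within distance $D$ of the starting point, and put $\kappa=D/r$. If both sets are cut, even by the latest cut alone, then in any Hilbert space the zigzagging of the whole trajectory is at most $4\kappa^{1/3}$, and the iterates converge linearly with factor $(\kappa-1)/(\kappa+1)$. The exponent and the factor are exact. We also find the worst-case number of iterations for every accuracy, up to absolute constants. If only one set is cut, then in high dimension the zigzagging can be of order $\kappa$ and the factor can be $1-O(\kappa^{-2})$, even with all cuts cumulated. The ball assumption cannot be replaced by a linear error bound.

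**Keywords:** convex feasibility, projection methods, geometric cuts, zigzagging, worst-case complexity.

**2020 Mathematics Subject Classification:** 90C25, 65K05, 49M27, 90C60.

## 1 Introduction

In [3], Białoń splits a large optimization problem into a linear and a nonlinear part. These define closed convex sets $L$ and $N$, and two solvers project onto them in turn. Each projection yields a halfspace that contains $L\cap N$, called a geometric cut, which can be handed to the other solver. The cuts imposed on $L$ are of type A, and those imposed on $N$ are of type B.

The scheme with both types is written down in [3, formulas (4)–(8)], but it is not analyzed. For numerical reasons one type is dropped, and cumulated *anti-zigzagging cuts* (z-cuts) take its place. They keep the zigzagging of $n$ steps, that is, the ratio of path length to chord, at most $\sqrt n$. The resulting efficiency estimates are inverse-quadratic, and [3] ends with the hope that both bounds can be improved.

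We ask what is lost by dropping one type of cuts. Under the interior point condition of [3, Fact 2], with the condition number $\kappa$ defined in Section 2, the worst case over all dimensions is as follows.

| | zigzagging of the trajectory | iterations per digit of accuracy |
|---|---|---|
| both types of cuts, cumulated or not | $\Theta(\kappa^{1/3})$ | $\Theta(\kappa)$ |
| one type and z-cuts, cumulated or not | $\Omega(\kappa)$ | $\Omega(\kappa^2)$ |

Thus one extra linear constraint in each subproblem gives a better guarantee than any amount of cumulation on one side. No parameter, restart or knowledge of $\kappa$ is needed. The reason is that, when both sets are cut, the normalized depth of a solution inside the current cut can never decrease.

Plain alternating projections converge under our assumption with factor $1-\Theta(\kappa^{-2})$ [9, 2]. Cuts have long been used to lengthen the steps [10, 6], and making a step orthogonal to its predecessor goes back at least to [5]. Białoń's later paper [4] also borrows ideas from conjugate gradients. However, the global estimates known to us for methods with cuts on general convex sets remain inverse-quadratic. For example, when $L$ is affine, the method with noncumulated A-cuts is the circumcentered-reflection method, for which [1] proves the factor $\sqrt{(\kappa^2-1)/(\kappa^2+1)}$. Pang [15] obtains superlinear convergence from stored cuts, but locally and in finite dimension. For the length of a sequence that is Fejér monotone with respect to a ball, the classical estimate is of order $\kappa D$.

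Acceleration by other means is known. The factor $(1-\sin\theta)/(1+\sin\theta)$, which is ours with $\sin\theta=1/\kappa$, is attained for two subspaces at angle $\theta$ by conjugate gradients [11] and by optimally relaxed projections [7]. There are local extensions to smooth sets [8, 16]. For general convex sets, restarted fast gradient methods need $O(\kappa)$ iterations per digit [13], with a worse constant. We know of no earlier global proof of this factor for general convex sets, nor of a dimension-free cube-root bound on the length.

Sections 2–4 describe the algorithm and its basic property. Sections 5 and 6 give the upper bounds, and Section 7 shows that they are exact. Section 8 treats one type of cuts.

**Notation.** We work in a real Hilbert space $H$. The closed ball with center $z$ and radius $r$ is $B(z,r)$, and $e_0,e_1,\dots$ denote orthonormal vectors. The projection onto a nonempty closed convex set $C$ is $P_C$. It is characterized by

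$$p=P_Cx\iff p\in C\ \text{ and }\ \langle p-x,\,y-p\rangle\ge0\ \text{ for all }y\in C.\tag{1}$$

The *zigzagging* of a sequence $x_0,x_1,\dots$ with limit $x_\infty\ne x_0$ is $\sum_k\|x_k-x_{k-1}\|\,/\,\|x_\infty-x_0\|$.

## 2 Problem formulation

We are given closed convex sets $L,N\subset H$ and a starting point $x_0\in L$, and we seek a point of $S=L\cap N$.

**Assumption (A).** There are $z\in L$ and $0<r<D$ such that $B(z,r)\subset N$ and $\|x_0-z\|\le D$.

We put
$$\kappa=\frac Dr,\qquad q=\frac{\kappa-1}{\kappa+1}.$$

The set $L$ need not have interior points, so it may be defined by equality constraints. Neither set has to be polyhedral or smooth. The quantities $z$, $r$ and $D$ are used only in the analysis.

## 3 The algorithm with both types of cuts

Let $C_k=L$ for even $k$ and $C_k=N$ for odd $k$. For a sequence $(x_k)$ with nonzero steps, write

$$v_k=x_k-x_{k-1},\qquad s_k=\|v_k\|,\qquad b_k(y)=\frac{\langle v_k,\,y-x_k\rangle}{s_k^2},\qquad Z_k=\{y:\ b_k(y)\ge0\}.\tag{2}$$

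We also set $b_0=0$ and $Z_0=H$. The halfspace $Z_k$ is the geometric cut of step $k$. It is of type A for odd $k$ and of type B for even $k$. We call $b_k(y)$ the *depth* of $y$ in this cut. Note that $b_k(x_k)=0$ and $b_k(x_{k-1})=-1$.

**The two-sided algorithm.** For $k=0,1,\dots$:

1. If $x_k\in S$, stop.
2. Choose any family, possibly empty, of older cuts $Z_j$ ($1\le j<k$) that contain $x_{k-1}$. Let $G_k$ be their intersection, with $G_k=H$ for the empty family.
3. Put $x_{k+1}=P_{C_{k+1}\cap Z_k\cap G_k}\,x_k$. If this set is empty, report infeasibility.

An *iteration* consists of two steps. The *residual* after $i$ iterations is
$$\rho_i=\operatorname{dist}(x_{2i},N).$$
If the algorithm stops in $S$, we regard the sequence as constant from then on. The symbols in (2) always refer to steps actually made.

**Remark 1.** Taking $G_k=H$ gives the scheme (4)–(8) of [3] with noncumulated cuts of both types. Cumulating either type, or both, is also allowed by step 2, because the older cuts in question were imposed when $x_{k-1}$ was computed.

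Suppose that $S\neq\emptyset$. By (1) and induction, $S\subset Z_k$ for every $k$, so infeasibility is never reported. Expanding the square gives, for every $y\in H$,

$$\|x_{k-1}-y\|^2-\|x_k-y\|^2=s_k^2\,\bigl(1+2b_k(y)\bigr).\tag{3}$$

In particular, the distance to any point of $S$ is nonincreasing. The usual analysis discards the term $2b_k(y)$. We will show that it grows.

## 4 The depth of a solution

The first lemma is Lemma 4 of [3] in our notation. We include a short proof.

**Lemma 1.** (right angles) *Consecutive steps are orthogonal: $\langle v_k,v_{k+1}\rangle=0$.*

**Proof.** The convex set $F=C_{k+1}\cap G_k$ contains $x_{k-1}$. Since $x_{k+1}\in Z_k$, we have $\langle v_k,v_{k+1}\rangle\ge0$. If the inequality is strict, then $x_{k+1}$ is interior to $Z_k$. It is then a local, hence global, minimizer of the distance from $x_k$ on $F$. By (1),
$$0\le\langle v_{k+1},x_{k-1}-x_{k+1}\rangle=-\langle v_k,v_{k+1}\rangle-s_{k+1}^2<0,$$
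a contradiction. ∎

**Lemma 2.** (depth never decreases) *If $y\in S$, then $b_{k+1}(y)\ge b_k(y)$ for all $k\ge0$.*

**Proof.** For $k=0$ this says that $y\in Z_1$. Let $k\ge1$ and $t=b_k(y)\ge0$, and put
$$y'=\frac{y+t\,x_{k-1}}{1+t}.$$
Both $y$ and $x_{k-1}$ lie in $C_{k+1}\cap G_k$, and $b_k(y')=0$. Hence $y'$ belongs to the set onto which $x_k$ is projected, and (1) gives $b_{k+1}(y')\ge0$. By Lemma 1, $b_{k+1}(x_{k-1})=-1$. Therefore $b_{k+1}(y)-t\ge0$. ∎

Under Assumption (A), write $\beta_k=b_k(z)$. This sequence is nondecreasing and starts at $\beta_0=0$. By (3),

$$\|x_k-z\|\le D,\qquad \sum_k s_k^2(1+2\beta_k)\le D^2.\tag{4}$$

**Lemma 3.** (growth of the depth) *Assume (A). If $\rho_i>0$, then $\operatorname{dist}(x_{2i},S)\le\kappa\rho_i$ and*

$$\beta_{2i+1}-\beta_{2i}\ge\frac r{\rho_i},\qquad \beta_{2i+1}+\beta_{2i}\le\frac D{\rho_i}.\tag{5}$$

**Proof.** Put $k=2i$ and $p=P_Nx_k$. As in the classical proof of the error bound [9], consider
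$$c=\frac{\rho_i\,z+r\,x_k}{\rho_i+r}
=\frac{\rho_i}{\rho_i+r}\Bigl(z+r\,\frac{x_k-p}{\rho_i}\Bigr)+\frac{r}{\rho_i+r}\,p .$$
The first expression shows that $c\in L$ and $\|c-x_k\|\le\kappa\rho_i$. The second shows that $c\in N$. This proves the distance bound.

The affine function $h=b_{k+1}-b_k$ satisfies $h(x_k)=-1$, and $h(c)\ge0$ by Lemma 2. Thus $\rho_i h(z)-r\ge0$, which is the first inequality in (5).

For $i=0$, the second inequality follows from $s_1=\rho_0$ and (4). For $i\ge1$, the triangle $x_{k-1}x_kx_{k+1}$ has a right angle at $x_k$, and its hypotenuse lies in $N$. Hence $\rho_i$ is at most the altitude
$$\eta=(s_k^{-2}+s_{k+1}^{-2})^{-1/2}.$$
By Lemma 1, the affine function $b_k+b_{k+1}$ vanishes at $x_{k+1}$ and has gradient of norm $1/\eta$. Its value at $z$ is therefore at most $D/\eta\le D/\rho_i$. ∎

**Remark 2.** (relation to momentum) Suppose that $G_k=H$ and that the cut has a Lagrange multiplier $\gamma$. Then $x_{k+1}=P_{C_{k+1}}(x_k+\gamma v_k)$. Applying (1) with $y=x_{k-1}$ gives $\gamma\ge s_{k+1}^2/s_k^2$. So the cut acts as a momentum term, whose coefficient is at least a ratio of the kind used in conjugate gradients. The proofs do not use this observation.

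## 5 Bounding zigzagging

**Theorem 1.** *Under Assumption (A), every run of the two-sided algorithm satisfies*
$$\sum_k\|x_k-x_{k-1}\|\le4\,\kappa^{1/3}\operatorname{dist}(x_0,S).$$
*Consequently, $(x_k)$ converges in norm to a point $x_\infty\in S$. If $x_0\notin S$, its zigzagging is at most $4\kappa^{1/3}$.*

**Proof.** Assume $x_0\notin S$, and let $\ell=s_1+\dots+s_n$ be the length of the first $n$ steps. Fix $k\le n$ and put $j=\lceil k/2\rceil$. Since $x_{2i+1}\in N$, we have $\rho_i\le s_{2i+1}$. Lemmas 2 and 3 and the Cauchy–Schwarz inequality give
$$\beta_k\ge r\sum_{i<j}\frac1{s_{2i+1}}\ge\frac{rj^2}{\ell}\ge\frac{rk^2}{4\ell}.$$
Using Cauchy–Schwarz again, together with (4),
$$\ell^2\le D^2\sum_{k=1}^n\frac1{1+2\beta_k}
\le D^2\int_0^\infty\frac{dt}{1+rt^2/(2\ell)}
=\frac{\pi D^2}2\sqrt{\frac{2\ell}r}.$$
That is,
$$\ell^3\le\frac{\pi^2D^4}{2r}.\tag{6}$$

Now let $d=\operatorname{dist}(x_0,S)$, $\tau=d/(3D)\le1/3$, and $z'=(1-\tau)P_Sx_0+\tau z$. Then $z'\in L$, $B(z',\tau r)\subset N$ and $\|x_0-z'\|\le4d/3$. The run does not depend on which ball is used in its analysis. Applying (6) to the new ball gives
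$$\ell^3\le\frac{\pi^2}2\cdot\frac{256}{27}\,\kappa d^3<64\,\kappa d^3 .$$
This holds for every $n$, so the total length is finite and the sequence converges. Its even terms lie in $L$ and its odd terms in $N$. Hence $x_\infty\in S$ and $\|x_\infty-x_0\|\ge d$. ∎

## 6 Convergence

**Theorem 2.** *Assume (A) and put $n_0=\lceil\kappa\rceil$. Every run of the two-sided algorithm satisfies*

$$\min_{0\le i<n}\rho_i\le\min\Bigl\{\frac D{\sqrt n},\ \frac{2D^2}{rn^2}\Bigr\}\qquad(n\ge1),\tag{7}$$

$$\rho_i\le r\,q^{\,i-n_0},\qquad\|x_{2i}-x_\infty\|\le2D\,q^{\,i-n_0}\qquad(i\ge n_0).\tag{8}$$

**Proof.** Once a residual vanishes, the sequence is constant. We may therefore assume that all residuals involved are positive. Put $W_i=\sum_{j\le i}1/\rho_j$. We have $\beta_{2i+1}\ge rW_i$ and $\rho_i\le s_{2i+1}$, so (4) gives
$$\sum_{i<n}\rho_i^2\le D^2,\qquad\sum_{i<n}\rho_i^2W_i\le\frac{D^2}{2r}.$$
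The first sum yields the bound $D/\sqrt n$. Next, with $W_{-1}=0$,
$$\sum_{i<n}\frac1{\rho_i\sqrt{W_i}}=\sum_{i<n}\frac{W_i-W_{i-1}}{\sqrt{W_i}}\le2\sqrt{W_{n-1}}.$$
By Hölder's inequality,
$$n=\sum_{i<n}(\rho_i^2W_i)^{1/3}\Bigl(\frac1{\rho_i\sqrt{W_i}}\Bigr)^{2/3}
\le\Bigl(\frac{D^2}{2r}\Bigr)^{1/3}(4W_{n-1})^{1/3}.$$
Hence
$$W_{n-1}\ge\frac{rn^3}{2D^2}.\tag{9}$$
Since $\min_{i<n}\rho_i\le n/W_{n-1}$, this proves (7).

Taking $n=n_0$ in (9) gives $\beta_{2n_0}\ge rW_{n_0-1}\ge\kappa/2$. Eliminating the residual from the two inequalities (5), we get
$$\kappa(\beta_{2j+1}-\beta_{2j})\ge\beta_{2j+1}+\beta_{2j},\qquad\text{that is,}\qquad\beta_{2j+1}\ge\beta_{2j}/q .$$
With Lemma 2, this gives $\beta_{2i}\ge\frac\kappa2\,q^{-(i-n_0)}$ for $i\ge n_0$. By (5),
$$\rho_i\le\frac D{2\beta_{2i}}\le r\,q^{\,i-n_0}.$$
Finally, the distance to $P_Sx_{2i}$ is nonincreasing along the run. Therefore $\|x_{2i}-x_\infty\|\le2\operatorname{dist}(x_{2i},S)\le2\kappa\rho_i$. ∎

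When (A) is not known to hold, a tolerance can supply the ball.

**Consequence 1.** (of Theorem 2) *Let $N\ne\emptyset$, $\operatorname{diam}L\le D$ and $0<t<D$. Run $\lceil D/t\rceil$ iterations on the pair $L$, $N+B(0,t)$. If $L\cap N\neq\emptyset$, the run ends at a point of $L$ within $2t$ of $N$. Any other outcome proves that $L\cap N=\emptyset$.*

*If $\operatorname{dist}(L,N)=d\in(0,D]$, the runs with $t=D/2,D/4,\dots$ prove infeasibility within $8D/d$ iterations in total.*

**Proof.** Any $z\in L\cap N$ satisfies (A) for the enlarged pair with $r=t$, so (8) applies. In the infeasible case, the test cannot succeed once $2t<d$. The first such $t=D/2^j$ has $2^j\le4D/d$, and $2+4+\dots+2^j\le8D/d$. ∎

The corresponding bound in [3, Consequence 2] is $(D/d)^2+3$.

## 7 Worst-case examples

Examples 1 and 3 below use chains of constraints, in the manner of the standard lower bounds for first-order methods [14]. Each example prescribes a trajectory and verifies it with the following lemma.

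**Lemma 4.** *Let $(x_k)$ be a finite or infinite sequence with nonzero steps, and use the notation (2). Suppose that*

(i) *$x_k\in C_k$ for all $k$,*

(ii) *$x_l\in Z_k$ whenever $l\ge k$,*

(iii) *$C_k\cap Z_{k-1}\subset Z_k$ for all $k\ge1$.*

*Then every run started at $x_0$ follows this sequence, whichever older cuts it keeps. Condition (iii) holds if $h_k:=b_k-b_{k-1}$ is nonnegative on $C_k$.*

**Proof.** Since $x_{k-1}\in Z_{k-1}\setminus Z_k$, we have $x_{k-1}\notin C_k$, so the run does not stop at $x_{k-1}$. The set onto which $x_{k-1}$ is projected contains $x_k$ and is contained in $Z_k$. By (1), the projection is $x_k$. The last assertion is immediate. ∎

**Example 1.** (the exponent $1/3$ is exact) In $\mathbb R^n$, let $x_0=0$ and $x_k=e_1+\dots+e_k$. This is the orthogonal staircase of [3, Section 9]. Here $h_1(y)=\langle y,e_1\rangle-1$, and $h_k(y)=\langle y,e_k-e_{k-1}\rangle$ for $k\ge2$. Put

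$$L=\{y:\ h_k(y)\ge0\text{ for all even }k\in[1,n]\},\qquad N=\{y:\ h_k(y)\ge0\text{ for all odd }k\in[1,n]\}.\tag{10}$$

The point $x_l$ violates only the constraint $h_{l+1}\ge0$, so Lemma 4 applies and the run ends at $x_n\in S$. Assumption (A) holds with $z=\sum_k2k\,e_k$, $r=1$ and $D=2n^{3/2}$. The zigzagging equals $\sqrt n=(\kappa/2)^{1/3}$.

**Example 2.** (the factor $q$ is exact) Let $r<R<D$. Define $a,t>0$ by
$$a^2=\frac{R-r}{R+r},\qquad t\sqrt{1+a^2}=D-R.$$
In the plane with coordinates $(\xi,\zeta)$, put
$$L=\{\zeta\le a\xi\},\qquad N=\{\xi\le a\zeta,\ \xi\le ta^2\},$$
$$x_{2i}=ta^{2i}(1,a),\qquad x_{2i+1}=ta^{2i}(a^2,a).$$
The cuts are $Z_{2i+1}=\{\xi\le ta^{2i+2}\}$ and $Z_{2i+2}=\{\zeta\le ta^{2i+3}\}$, so conditions (i)–(iii) hold.

The point $z=-R(1,a)/\sqrt{1+a^2}$ lies in $S$, and $\|x_0-z\|=D$. Its distance from the line $\xi=a\zeta$ is $R(1-a^2)/(1+a^2)=r$, and its distance from the line $\xi=ta^2$ is larger. Thus (A) holds. The distance from $x_{2i}$ to the first of these lines gives

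$$\rho_i\ge r\,\frac{D-R}R\Bigl(\frac{R-r}{R+r}\Bigr)^{i}.\tag{11}$$

**Example 3.** (a long initial phase) Let $n\ge1$, $0\le\lambda\le1/(2n)$ and $\delta_k=k\lambda$. Thus $\delta_k\le1/2$ for $k\le n$. Let $T$ be the symmetric tridiagonal $n\times n$ matrix with
$$T_{kk}=3-\delta_k^2,\qquad T_{k,k+1}=1-\delta_k\delta_{k+1}.$$
By diagonal dominance, its eigenvalues are at least $3/4$. Choose $p_1,\dots,p_n\in\mathbb R^n$ with Gram matrix $T$, and add two orthonormal vectors $f,g$ orthogonal to $\mathbb R^n$. Starting at $x_0=0$, take the steps
$$v_k=p_k+(-1)^kf+\delta_kg\qquad(1\le k\le n).$$
Then
$$\|v_k\|^2=4,\qquad\langle v_k,v_{k+1}\rangle=0,\qquad\langle v_k,v_l\rangle=(-1)^{k+l}+\delta_k\delta_l\quad(|k-l|\ge2).$$

*The trajectory.* Condition (ii) holds, because for $l\ge k$
$$4b_k(x_l)=\sum_{j=k+2}^l\bigl((-1)^{k+j}+\delta_k\delta_j\bigr)\ge0.$$
We claim that
$$h_k(x_l)\ge0\qquad\text{whenever } l\equiv k\pmod 2.\tag{12}$$
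For $k=1$ this follows from (ii). Let $k\ge2$. By orthogonality, $h_k(x_k)=h_k(x_{k-2})=0$. Consider the increments
$$\Delta_j=4h_k(x_j)-4h_k(x_{j-1})=\langle v_k-v_{k-1},v_j\rangle.$$
They satisfy $\Delta_{k+1}\ge-5/4$ and $\Delta_{k-2}\le5/4$, and
$$\Delta_j=2(-1)^{k+j}+\lambda\delta_j\qquad\text{for } j\ge k+2\text{ and for } j\le k-3.$$
So for $l\equiv k$ we have
$$4h_k(x_l)=\sum_{j=k+1}^l\Delta_j\ge-\tfrac54+2>0\qquad(l\ge k+2),$$
$$4h_k(x_l)=-\sum_{j=l+1}^{k-2}\Delta_j\ge-\tfrac54+2-\tfrac{n\lambda}2>0\qquad(l\le k-4).$$
This proves (12). Lemma 4 therefore applies to the sets (10) built from the present functions $h_k$. Since $h_k(x_{k-1})=-1$ and $\|\nabla h_k\|\le1/\sqrt2$,

$$\rho_i\ge\sqrt2\qquad\text{whenever }2i<n.\tag{13}$$

*The ball.* Define $w\in\mathbb R^n$ by $\langle p_k,w\rangle=T_{kk}+T_{k-1,k}+\frac12$, with $T_{0,1}=0$, and put $z_0=w-f/2$. The prescribed values lie in $[0,9/2]$. Hence $\|w\|^2\le\frac43\cdot\frac{81}4\,n=27n$, and $\|z_0\|\le6\sqrt n$.

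Let $z=z_0+Rg$ with $R\ge4\lambda n^2$, and write $X_k=\delta_1+\dots+\delta_k$. Since $\langle x_k,f\rangle=((-1)^k-1)/2$, the choice of $w$ gives
$$4b_k(z)=\delta_k(R-X_k).\tag{14}$$
It follows that
$$4h_k(z)=\lambda(R-X_k)-\delta_{k-1}\delta_k\ge\lambda(R-2\lambda n^2)\ge\lambda R/2.$$
Thus both $L$ and $N$ contain $B(z,\lambda R/6)$, and $\|x_0-z\|\le6\sqrt n+R$.

We can now state the complexity of the algorithm. For a given run, consider the first index $i$ with $\rho_i\le\varepsilon$. Let $K(D,r,\varepsilon)$ be its largest value over all Hilbert spaces, all problems satisfying (A), and all runs.

**Theorem 3.** *For $D\ge4r$ and $0<\varepsilon\le D$, the number $K(D,r,\varepsilon)+1$ lies between two positive absolute constant multiples of*
$$\Phi=\begin{cases}
D^2/\varepsilon^2, & \varepsilon\ge D^{2/3}r^{1/3},\\[2pt]
D/\sqrt{r\varepsilon}, & r\le\varepsilon\le D^{2/3}r^{1/3},\\[2pt]
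\kappa\,\bigl(1+\ln(r/\varepsilon)\bigr), & \varepsilon\le r.
\end{cases}$$
*Moreover, for all $D>r$,*
$$\lim_{\varepsilon\to0}\frac{K(D,r,\varepsilon)}{\ln(1/\varepsilon)}=\frac1{\ln(1/q)}.$$
*The lower bounds hold for every rule of keeping older cuts.*

**Proof.** The upper bounds follow from (7), (8) and $\ln(1/q)\ge2/\kappa$.

For the lower bounds, first let $\varepsilon\ge r$, and rescale so that $\varepsilon=1$. Then $r\le1$ and $\Phi=\min\{D^2,D/\sqrt r\}$. Put
$$R=\frac D2,\qquad\lambda=\frac{12r}D,\qquad n=\Bigl\lfloor\min\Bigl\{\frac{D^2}{144},\ \frac D{24\sqrt r}\Bigr\}\Bigr\rfloor .$$
These values satisfy
$$\lambda n\le\tfrac12,\qquad4\lambda n^2\le R,\qquad\lambda R/6=r,\qquad6\sqrt n+R\le D.$$
If $n\ge1$, Example 3 satisfies (A), and (13) gives $K\ge n/2$. The same inequality is trivial for $n=0$. Hence $K+1\ge\Phi/288$.

Now let $\varepsilon\le r$. The case just proved, at accuracy $r$, gives $K+1\ge\kappa/288$. Formula (11) with $R=D/2$ gives
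$$K\ge\frac{\ln(r/\varepsilon)}{\ln\frac{\kappa+2}{\kappa-2}}\ge\frac\kappa8\ln\frac r\varepsilon .$$
Together these give the third case. The limit follows from (8) and (11), by letting $\varepsilon\to0$ and then $R\to D$. ∎

The convergence analysis in [3] needs only linear regularity. The acceleration proved here needs more.

**Example 4.** (an error bound is not enough) Take Example 3 with $\lambda=0$, but put
$$L=\operatorname{conv}\bigl(\{z_0\}\cup\{x_k:k\text{ even}\}\bigr),\qquad N=\operatorname{conv}\bigl(\{z_0\}\cup\{x_k:k\text{ odd}\}\bigr).$$
By (14), $b_k(z_0)=0$ for all $k$. Together with (12), this shows that Lemma 4 still applies. By (3),
$$\|x_k-z_0\|^2=\|z_0\|^2-4k\qquad(0\le k\le n).\tag{15}$$

Every $y\in L$ has the form $z_0+t(y'-z_0)$, where $t\in[0,1]$ and $y'$ is a convex combination of even iterates. Then $\langle y-z_0,f\rangle=t/2$ and $\|y-z_0\|\le6t\sqrt n$. On $N$ we have $\langle\,\cdot-z_0,f\rangle\le0$. So $S=\{z_0\}$, and
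$$\operatorname{dist}(y,S)\le\kappa'\operatorname{dist}(y,N)\quad\text{for all }y\in L,\qquad\kappa'=12\sqrt n.$$
On the other hand, (15) with $k=n$ gives $\|z_0\|^2\ge4n$, whence $\|x_k-z_0\|^2\ge(1-k/n)\|z_0\|^2$. Halving the distance to $S$ therefore takes at least $3n/4=\kappa'^2/192$ steps.

## 8 Cutting only one set

We recall the algorithm of [3, Section 6], without periodic removal of cuts. Starting at $y_0\in L$, it computes $\hat y_l=P_Ny_l$ and forms the A-cut and, for $l\ge1$, the z-cut:
$$A_l=\{y:\langle\hat y_l-y_l,\,y-\hat y_l\rangle\ge0\},\qquad Y_l=\{y:\langle y_l-y_{l-1},\,y-y_l\rangle\ge0\}.$$
Put $Y_0=H$. The next point $y_{l+1}$ is the projection of $\hat y_l$ onto $L\cap A_l\cap Y_l$, intersected with any chosen older cuts $A_j$, $Y_j$. We call this the *one-sided algorithm*. The standard version in [3] keeps all older z-cuts, and [3, Remark 10] suggests keeping all older A-cuts as well.

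**Theorem 4.** *For every integer $m\ge1$ there is a problem in $\ell^2$ that satisfies (A) with $r=1$ and $\kappa=34\sqrt m$, and has the following property. Every run of the one-sided algorithm has zigzagging at least $\kappa/34$, and*
$$\operatorname{dist}(y_l,N)\ge\tfrac25\cdot4^{-l/m}=\tfrac25\cdot4^{-1156\,l/\kappa^2}\qquad\text{for all }l\ge0.$$

**Proof.** *The sets.* Let $E$ have the orthonormal basis $e_0,e_1,\dots$, and let $H=E\times\mathbb R$. We identify $E$ with $E\times\{0\}$. Split the positive integers into consecutive blocks $I_0,I_1,\dots$ of size $m$.

Let $d_j=m^{-1/2}\sum_{k\in I_j}e_k$. Let $U_j$ be the rotation in the plane of $d_j$ and $e_0$ that sends $d_j$ to $(\sqrt8\,d_j+e_0)/3$. For $k\in I_j$, put $a_k=U_je_k$ and $\sigma_k=4^{-j}$. With $\omega=1/(3\sqrt m)$, we have:

- the vectors $a_k$ of one block are orthonormal;
- $\langle a_k,e_0\rangle=\omega$ for every $k$;
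- $\langle a_k,a_l\rangle=\omega^2$ when $k$ and $l$ lie in different blocks.

Put $y_l=\sum_{k\le l}\sigma_ka_k$, so that $y_0=0$, and define $\psi_k(w)=\langle a_k,y_k-w\rangle$ for $w\in E$. Let $\theta_k=0$ if $k$ is the first index of its block, and $\theta_k=1/2$ otherwise. Terms multiplied by $\theta_k=0$ are omitted below. Define
$$\varphi_k=\psi_k-\theta_k\psi_{k-1},\qquad g_k=-\nabla\varphi_k=a_k-\theta_ka_{k-1},$$
so that $\|g_k\|^2\le5/4$. The sets are
$$L=\{(w,t):t\le0\},\qquad N=\{(w,t):\varphi_k(w)\le2t\text{ for all }k\ge1\}.$$

*The constraints at $y_l$.* Clearly $\varphi_{l+1}(y_l)=\sigma_{l+1}$. We claim that
$$\varphi_k(y_l)\le\sigma_{l+1}/2\qquad\text{for }k\ne l+1.\tag{16}$$
For such $k$, orthogonality within a block gives $\psi_{k-1}(y_l)=\psi_k(y_l)$ whenever $\theta_k\ne0$. Thus $\varphi_k(y_l)=(1-\theta_k)\psi_k(y_l)$. There are three cases.

- If $k\le l$, then $\psi_k(y_l)\le0$.
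- If $k>l+1$ is in the block of $l+1$, then $\psi_k(y_l)=\sigma_{l+1}$ and $\theta_k=1/2$.
- If $k$ is in a later block, then $0\le\psi_k(y_l)\le\sigma_{l+1}\bigl(\frac14+\frac43m\omega^2\bigr)<\sigma_{l+1}/2$.

This proves (16).

*Projection onto $N$.* Assume inductively that the run has produced $y_0,\dots,y_l$, and put $k=l+1$. The projection of $y_l$ onto the halfspace $\{\varphi_k(w)\le2t\}$ is
$$(y_l+\mu g_k,\ 2\mu),\qquad\mu=\frac{\sigma_k}{\|g_k\|^2+4}\ge\frac{4\sigma_k}{21}.$$
It satisfies every other constraint $j\ne k$, since by (16)
$$\varphi_j(y_l+\mu g_k)-4\mu\le\frac{\sigma_k}2+\frac54\mu-4\mu<0.$$
So this point is $\hat y_l$, the cut is $A_l=\{\varphi_k(w)\le2t\}$, and
$$\operatorname{dist}(y_l,N)=\frac{\sigma_k}{\sqrt{\|g_k\|^2+4}}\ge\tfrac25\cdot4^{-l/m}.$$

*Projection onto $L$.* The point $y_k$ lies in $L$. It satisfies all A-cuts made so far, by the first case above. It satisfies all z-cuts, since the vectors $a_j$ have nonnegative inner products. Furthermore,
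$$y_k-\hat y_l=(\sigma_k-\mu)\,(g_k,2)+\theta_k\sigma_k\,(a_{k-1},0)+2\sigma_k\,(0,-1).$$
The three vectors on the right are inward normals of $A_l$, $Y_l$ and $L$. Their coefficients are nonnegative, and each constraint with a positive coefficient is active at $y_k$. By (1), the next iterate is $y_k$. This completes the induction.

*Zigzagging and the ball.* The trajectory has length $\frac43m$, and its limit has norm at most $\frac43\sqrt m$. Its zigzagging is therefore at least $\sqrt m$.

Let $z=(33\sqrt m\,e_0,-1)$, so that $\|z\|\le34\sqrt m$. We have $\varphi_k(0)\le1$ and $\langle g_k,e_0\rangle\ge\omega/2$. The value of $\varphi_k(w)-2t$ at $z$ is thus at most $1-\frac{11}2+2=-\frac52$, while its gradient has norm less than $\frac52$. Hence $B(z,1)\subset L\cap N$. ∎

**Remark 3.** Both sets contain the ball. Exchanging their names gives the same conclusion for the variant with B-cuts and z-cuts [3, Remark 4].

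**Remark 4.** Keeping only $j$ blocks gives polyhedra in $\mathbb R^{jm+2}$ on which the first $jm$ iterations are unchanged. For the standard version, the dimension must grow with $\kappa$. Indeed, cumulated z-cuts make the trajectory a curve along which the distance to every later point is nonincreasing. By [12], the length of such a curve in $\mathbb R^n$ is at most its diameter times a constant depending only on $n$.

## 9 Conclusions and further work

Under Assumption (A), both improvements hoped for in [3] are achieved by the scheme from which that paper starts, and they hold in every dimension. It suffices to pass the latest cut to each of the two solvers. Cumulating further cuts does not change the worst-case orders, and z-cuts cannot replace the missing type. These are worst-case statements for exact projections, and they do not rank the methods on an individual problem.

Two questions remain open. The first is whether $O(\kappa)$ iterations per digit suffice under the weaker condition $0\in\operatorname{int}(L-N)$, with a suitable definition of $\kappa$. This would allow equality constraints in both sets, and Example 4 does not exclude it. The second is how accurately the subproblems must be solved for the growth of the depth in Lemma 3 to survive.
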